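# Universally Near-Optimal Mechanisms for Private Estimation in Every Dimension and Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a vector-valued linear functional over a convex family of distributions, with error measured in an arbitrary norm on $\mathbb R^d$. Two-point moduli of continuity describe this problem when $d=1$, but can be wrong by a factor of order $d$. We show that an *entropy modulus*, which measures the modulus set by its entropy numbers, takes their place.

Under $\varepsilon$-differential privacy, one mechanism attains this modulus for all $n$ and all $\varepsilon\le1$. It loses a factor $O(\log^4 2d)$ on every convex family of bounded asymmetry, even an infinite-dimensional one. On the family of all distributions over a finite domain, it is within $O(\log^2 2d)$ of the best private mechanism.

Without privacy, the entropy modulus determines the minimax risk over *every* convex family, up to $O(\log^4 2nd)$. This extends the Donoho–Liu theorem to all dimensions and norms, and shows that Fano's method is nearly tight for every such problem.

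## 1. Introduction

Given $n$ samples from an unknown member $P$ of a family $\mathcal P$, how accurately can a differentially private algorithm estimate $\theta(P)$? One would like a single formula that answers this for a large class of problems, and a single mechanism that attains it.

For real-valued parameters, the formula is a modulus of continuity. Without privacy, the minimax risk of a linear functional over a convex family is governed by its largest change between distributions at squared Hellinger distance $1/n$ (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Building on Canonne et al. (2019), Asi, Duchi, Haque, Li and Ruan (2024) identified the private counterpart of this distance,
$$D_\varepsilon(P,Q)=\int (p-q)\Big[\log\frac pq\Big]_{-\varepsilon}^{\varepsilon},$$
where the brackets denote clipping. They prove that its modulus at radius $1/n$ is a lower bound. Their T-mechanism attains the modulus at radius $(\log M)/n$, where $M$ is the size of a fine cover of $\mathcal P$.

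This theory has two limits. For nonparametric families, $\log M$ is typically a power of $n$ or infinite. And when $\theta$ is a vector, the two-point lower bound itself is far too small, as McMillan et al. (2022) point out in asking for a higher-dimensional theory.

The second limit is older than privacy. Local entropy gives the rate when the loss is the family's own information distance and likelihood ratios are controlled (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). For other losses, near-optimal estimators are known under geometric conditions on the family and the norm (Donoho et al., 1990; Juditsky and Nemirovski, 2018, 2020). We know of no earlier characterization for general convex families and norms, with or without privacy.

### 1.1. Our contributions

For a divergence $D$, define the modulus sets
$$\Omega_D(\delta,P_0)=\{\theta(P)-\theta(P_0):P\in\mathcal P,\ D(P,P_0)\le\delta\},\qquad \Omega_D(\delta)=\bigcup_{P_0\in\mathcal P}\Omega_D(\delta,P_0).$$
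Let $\mathrm{ent}_k(A)$ be the infimum of radii $r$ such that at most $e^k$ closed balls of radius $r$ cover $A$. The **entropy modulus** and its uniform version are
$$\omega_D(n)=\sup_{P_0\in\mathcal P}\ \sup_{k\ge1}\ \mathrm{ent}_k\big(\Omega_D(k/n,P_0)\big),\qquad \bar\omega_D(n)=\sup_{k\ge1}\ \mathrm{ent}_k\big(\Omega_D(k/n)\big),\tag{1}$$
with $k$ an integer. Within divergence $k/n$ of $P_0$, an estimator receives about $k$ nats of information, and (1) asks how well $k$ nats can describe $\theta$ there. The term $k=1$ is the two-point modulus, up to constants.

Write $\omega_\varepsilon$ when $D=D_\varepsilon$, and $\omega_{\rm KL}$ for the Kullback–Leibler divergence. Let $\mathfrak M_n(\varepsilon)$ be the private minimax risk and $\mathfrak M_n(\infty)$ the non-private one.

**Lower bounds (Section 2).** For every convex family, $\mathfrak M_n(\varepsilon)\gtrsim\omega_\varepsilon(n)$ and $\mathfrak M_n(\infty)\gtrsim\omega_{\rm KL}(n)$. These are packing arguments of a familiar kind (Hardt and Talwar, 2010; Ma and Wu, 2015; Acharya et al., 2021). Our main results are the matching upper bounds.

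**The refinement mechanism (Section 3).** We give a private mechanism that repeatedly halves the entropy of the remaining uncertainty while adding little to the error. For the family of all distributions on a finite domain, it is optimal up to $O(\log^2 2d)$ for every workload of linear queries, every norm and every $n$.

Earlier guarantees of this type concern worst-case datasets and Euclidean error (Hardt and Talwar, 2010; Bhaskara et al., 2012), and for small $n$ they lose factors depending on the domain size (Nikolov et al., 2013). Nikolov and Tang (2023) treat unbiased mechanisms in $\ell_p$, under weaker privacy notions.

**Private rates for convex families (Section 4).** Every convex family satisfies $\mathfrak M_n(\varepsilon)\lesssim\log^4(2d)\,\bar\omega_\varepsilon(n)$. If the family is $\kappa$-centered (Definition 2), then
$$\omega_\varepsilon(n)\lesssim\mathfrak M_n(\varepsilon)\lesssim\kappa\log^4(2d)\,\omega_\varepsilon(n).$$
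The factor does not depend on $n$, $\varepsilon$, the range of $\theta$, or any covering number of $\mathcal P$.

**Rates without privacy (Section 5).** With no assumption on the shape of the convex family,
$$\omega_{\rm KL}(n)\lesssim\mathfrak M_n(\infty)\lesssim\log^4(2nd)\,\omega_{\rm KL}(n).$$

These are minimax guarantees for each family, functional and norm. We do not claim adaptation to each individual $P$, or computational efficiency. Whether $\omega_\varepsilon$ is also tight for convex families that are neither centered nor unconstrained remains open.

### 1.2. Problem Setting

Throughout, $\mathcal P$ is a convex family of distributions on $\mathbb S$, with densities relative to a $\sigma$-finite measure $\nu$. The functional $\theta:\mathcal P\to\mathbb R^d$ is affine, and $\|\cdot\|$ is any norm, with unit ball $\mathbb B$. We observe $\mathcal S=(S_1,\dots,S_n)\sim P^n$ and take $0<\varepsilon\le1$. We write $Pg=\int g\,dP$. The constants in $C$, $O(\cdot)$ and $\lesssim$ are universal.

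**Definition 1 (Privacy and minimax risk).** An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(\mathcal S)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal S')\in E]$ for every event $E$ and all $\mathcal S,\mathcal S'$ differing in one entry. We set
$$\mathfrak M_n(\varepsilon)=\inf_{\mathcal A\ \varepsilon\text{-DP}}\ \sup_{P\in\mathcal P}\mathbb E\|\mathcal A(\mathcal S)-\theta(P)\|.$$

**Definition 2 (Centered family).** For $\kappa\ge1$, the family is *$\kappa$-centered* if some $P_0\in\mathcal P$ satisfies $P_0+(P_0-P)/\kappa\in\mathcal P$ for all $P\in\mathcal P$.

Centrally symmetric families are 1-centered. Suppose $\nu$ is a probability measure and $\|\cdot\|_\infty\le c\|\cdot\|_{\mathcal F}$, as for Hölder norms, sufficiently smooth Sobolev and Besov norms, and bounded-kernel RKHS norms. Then the densities with $\|p-1\|_{\mathcal F}\le R$ form a $\max(1,cR)$-centered family. Markov kernels preserve the property, so identifiable deconvolution and censoring problems over these classes are included.

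### 1.3. Preliminaries

**Convex geometry.** We write $h_K$ for the support function of $K$, and $K^\circ$ for its polar. For compact convex $K$,
$$\mathrm{dist}(z,K)=\sup_{\psi\in\mathbb B^\circ}\{\psi(z)-h_K(\psi)\}.\tag{2}$$
A convex set covered by $N$ balls of radius $r$ has diameter at most $2Nr$, as one sees by restricting to a segment. If it is symmetric, it therefore lies in $Nr\mathbb B$. In upper bounds we assume that $\theta(\mathcal P)$ has nonempty interior, since passing to its affine hull at most doubles entropy numbers.

**Exponential mechanism.** If $s(y;\mathcal S)$ changes by at most $\eta$ when one sample changes, then drawing $y$ with density proportional to $e^{-\lambda s(y;\mathcal S)}$ is $2\lambda\eta$-DP (McSherry and Talwar, 2007).

**Minimax theorem.** Let $X$ be compact and convex, and $Y$ convex. If $\Lambda(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_y\Lambda=\sup_y\min_x\Lambda$ (Fan, 1953).

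**A convex form of $D_\varepsilon$.** Define
$$\Delta_\varepsilon(P,Q)=\sup_{|g|\le\varepsilon}\Big\{(P-Q)g-\tfrac12(P+Q)g^2\Big\}.$$
It is symmetric, jointly convex, and zero when $P=Q$. Appendix A proves the following.

**Lemma 3.** *We have $\Delta_\varepsilon\le D_\varepsilon\le6\Delta_\varepsilon$ and $\Delta_\varepsilon\le\min\{2\varepsilon,\mathrm{KL}\}$. If $\varepsilon'\le\varepsilon$, then $\Delta_\varepsilon\le(\varepsilon/\varepsilon')\Delta_{\varepsilon'}$.*

For $D\in\{\Delta_\varepsilon,\mathrm{KL}\}$, replacing $P$ by $P_0+(P-P_0)/s$ gives
$$\Omega_D(s\delta,P_0)\subset s\,\Omega_D(\delta,P_0)\qquad(s\ge1).\tag{3}$$
So the moduli of $D_\varepsilon$ and $\Delta_\varepsilon$ agree within a factor 6. From now on, $\omega_\varepsilon$ and $\bar\omega_\varepsilon$ refer to $\Delta_\varepsilon$.

## 2. Minimax Lower Bounds

We use a variant of the $\chi^2$ contraction bound of Asi et al. (2024, Theorem 35), proved in Appendix A.

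**Lemma 4.** *For every $\varepsilon$-DP algorithm and event $E$,*
$$\Pr{}_P[\mathcal A\in E]^2\le e^{16n\Delta_\varepsilon(P,Q)}\Pr{}_Q[\mathcal A\in E].$$

**Theorem 5.** *We have $\mathfrak M_n(\varepsilon)\ge\omega_\varepsilon(n)/300$ and $\mathfrak M_n(\infty)\ge\omega_{\rm KL}(n)/100$.*

**Proof.** Let $\alpha<\mathrm{ent}_k(\Omega_D(k/n,P_0))$. There are $M>e^k$ distributions $P_i\in\mathcal P$ with $D(P_i,P_0)\le k/n$ whose parameters are more than $\alpha$ apart.

In the private case, put $Q_i=P_0+(P_i-P_0)/32$. The balls of radius $\alpha/64$ around the $\theta(Q_i)$ are disjoint. Under $P_0$, one of them contains the output with probability less than $e^{-k}$. By Lemma 4, its probability under the corresponding $Q_i$ is at most $e^{-k/4}<0.78$. The risk at $Q_i$ is thus at least $0.22\alpha/64$.

Without privacy, put $Q_i=P_0+(P_i-P_0)/10$. Since $M\ge3$, Fano's inequality gives testing error at least $1-(k/10+\log2)/\log M\ge1/4$. The risk is at least $\alpha/80$. ∎

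Some dependence on $d$ in a matching upper bound is necessary. On $\{\pm1\}^d$, take the densities $1+\langle\mu,x\rangle$ with $\|\mu\|_1\le1/2$. Let $\theta_i=\mu_i/\sqrt i$, with Euclidean loss. Both KL and $D_1$ are of order $\|\mu-\mu'\|_2^2$. The ellipsoid with semi-axes $i^{-1/2}$ has $\mathrm{ent}_k=O(k^{-1/2})$ (Gordon et al., 1987), so both moduli are $O(n^{-1/2})$. For $n\ge d^2$, Assouad's lemma on $\mu\in\{\pm c/\sqrt n\}^d$ gives risk at least of order $\sqrt{\log(d)/n}$.

## 3. Refinement Framework

Suppose we know that $\theta$ lies in $y+r\mathbb B+W$, where $W$ may have large diameter but is covered by $e^{2t}$ balls of radius $\rho$. We select one of these balls privately. The selected ball may be far from $\theta$. We only require the new discrepancy to lie in a set covered by $e^t$ balls. Each round then halves the entropy and adds $\rho$ to $r$.

Let $T=2^J$ be the least power of two with $T\ge d$. In Sections 3 and 4, *levels* are the numbers $1,2,4,\dots,T$. For each level $t$ we need a nonnegative score $s_t(x;\mathcal S)$, convex in $x\in\mathbb R^d$, with the following properties. The target $\theta^*$ may depend on $\mathcal S$.

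- **(C₁) Stability.** The score $s_t(x;\cdot)$ has sensitivity at most $\varepsilon/(20(J+1)t)$.
- **(C₂) Entropy.** There is a fixed norm with $\|x-x'\|_t\le s_t(x;\mathcal S)+s_t(x';\mathcal S)$ for all $x,x',\mathcal S$. The set $W_t=\{\|z\|_t\le3\}$ is covered by at most $e^t$ translates of $\rho\mathbb B$.
- **(C₃) Accuracy.** $\Pr[s_t(\theta^*;\mathcal S)>u]\le e^{-4tu}$ for all $u\ge1$.

Let $Z_t$ be the centers of the cover of $W_t$, discarding balls that miss $W_t$. Put $r_t=\rho\log_2(T/t)$. Following Asi and Duchi (2020), smooth the scores by
$$\bar s_t(y;\mathcal S)=\min_{\|x-y\|\le r_t}s_t(x;\mathcal S).$$

**The refinement mechanism (M.1).**

1. Draw $y_T\in\mathbb R^d$ with density proportional to $\exp(-10T\,s_T(y;\mathcal S))$.
2. For $t=T/2,\dots,1$, draw $y_t\in y_{2t}+Z_{2t}$ with probability proportional to $\exp(-10t\,\bar s_t(y;\mathcal S))$.
3. Return $y_1$.

The first density is integrable by (C₂). That step is a version of the $K$-norm mechanism of Hardt and Talwar (2010).

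**Theorem 6.** *Under (C₁)–(C₃), mechanism (M.1) is $\varepsilon$-DP and $\mathbb E\|y_1-\theta^*\|\le(J+5)\rho$.*

**Proof.** Each of the $J+1$ draws is $\varepsilon/(J+1)$-DP, which proves privacy.

For accuracy, note that $W_t\subset e^t\rho\mathbb B$, so $Z_t\subset2e^t\rho\mathbb B$. Summing over levels shows that always
$$\|y_1-y_t\|\le3e^t\rho.\tag{4}$$
Say level $t$ *succeeds* if $s_t(\theta^*)\le1$ and $\bar s_t(y_t)\le2$. By (C₂), success implies
$$\theta^*\in y_t+r_t\mathbb B+W_t.\tag{5}$$
If every level succeeds, the error is at most $(J+e)\rho$.

Suppose level $2t$ succeeds. By (5), some candidate at level $t$ is within $r_{2t}+\rho=r_t$ of $\theta^*$. Its smoothed score is at most $s_t(\theta^*)$. Hence $t<T$ is the first level to fail with probability at most $e^{-4t}+e^{2t}e^{-10t}\le2e^{-4t}$. On that event, (4) and (5) at level $2t$ bound the error by $J\rho+4e^{2t}\rho$. Beyond $J\rho$, these events contribute at most $\sum_t8e^{-2t}\rho\le1.3\rho$ to the expectation.

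It remains to treat failure at level $T$. Let $x_0$ minimize $s_T$, and put $f=10T(s_T-s_T(x_0))$. Convexity gives $f(x_0+z)/2\ge f(x_0+z/2)$, so $\int e^{-f/2}\le2^d\int e^{-f}$. By Markov's inequality, for $u\ge1$,
$$\Pr[s_T(y_T)>s_T(\theta^*)+u]\le2^de^{-5Tu}\le e^{-4Tu}.$$
Thus level $T$ fails with probability at most $2e^{-4T}$, and $V=s_T(y_T)+s_T(\theta^*)$ satisfies $\Pr[V>3u]\le2e^{-4Tu}$. By (C₂) and (4), the error is at most $e^T\rho(V/3+3)$. This case contributes at most $9e^{-3T}\rho<\rho/2$. ∎

### 3.1. Scores for the unconstrained family

**Theorem 7.** *Let $\mathbb S$ be finite and let $\mathcal P$ contain all distributions on it. An instance of (M.1) has risk at most $C\log^2(2d)\,\mathfrak M_n(\varepsilon)$. Moreover, $\mathfrak M_n(\varepsilon)\le C\log^4(2nd)\,\omega_\varepsilon(n)$.*

**Proof.** Let $\Theta=\theta(\mathcal P)$, and let $\|\cdot\|_K$ be the norm with unit ball $K=\Theta-\Theta$. Fix $P_0\in\mathcal P$. Take $\theta^*=\theta(P_n)$, where $P_n$ is the empirical distribution, and set
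$$s_t(x;\mathcal S)=\max\{\lambda_t\|x-\theta(P_n)\|_K,\ \|x-\theta(P_0)\|_K\},\qquad\lambda_t=\frac{n\varepsilon}{20(J+1)t}.$$
Condition (C₁) holds, and so does (C₃), since $s_t(\theta^*)\le1$. For (C₂), take $\|z\|_t=\max(\lambda_t,1)\|z\|_K$. Then $W_t\subset60(J+1)\tau_tK$, where $\tau_t=\min\{1,t/(n\varepsilon)\}$.

Since $\Delta_\varepsilon\le2\varepsilon$, the set $\Omega_{\Delta_\varepsilon}(k/n,P_0)$ contains $\frac12\tau_k(\Theta-\theta(P_0))$. So $\tau_k\,\mathrm{ent}_k(\Theta)\le2\omega_\varepsilon(n)$. Also $\mathrm{ent}_{2k}(K)\le2\,\mathrm{ent}_k(\Theta)$ and $\mathrm{ent}_1(K)\le\mathrm{diam}\,\Theta\le4\,\mathrm{ent}_1(\Theta)$. Hence $\tau_t\,\mathrm{ent}_t(K)\le8\omega_\varepsilon(n)$ at every level. Theorem 6 gives, on every dataset,
$$\mathbb E\|y_1-\theta(P_n)\|\le C\log^2(2d)\,\omega_\varepsilon(n).$$

The sampling error is at most $4\mathfrak M_n(\infty)$, by the following standard argument. Write $\theta(P)=Pq$. Draw $2n$ independent pairs $(x_i^+,x_i^-)$ from $P^2$, and independent uniform signs $\sigma_i$. Let $Q$ be the empirical distribution of the $x_i^{\sigma_i}$. Even given all the pairs, and the indices and signs of $n$ samples from $Q$, at least $n$ signs remain uniform. By symmetry and Jensen's inequality, the Bayes risk for $\theta(Q)$ is at least
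$$\frac1{4n}\mathbb E\Big\|\sum_{i\le n}\sigma_i\big(q(x_i^+)-q(x_i^-)\big)\Big\|\ge\frac14\mathbb E\|\theta(P_n)-\theta(P)\|.$$

The total risk is therefore at most $C\log^2(2d)\omega_\varepsilon(n)+4\mathfrak M_n(\infty)$. Theorem 5 gives the first claim. The second follows from Theorem 13 below and $\omega_{\rm KL}\le\omega_\varepsilon$. ∎

## 4. Private Estimation over Convex Families

For a general family, $\theta(P_n)$ may be undefined, and estimators must trade bias against variance and sensitivity. We build scores from one-dimensional estimators, making a different trade at each level.

**Theorem 8.** *For every convex family, an instance of (M.1) has risk at most $C\log^4(2d)\,\bar\omega_\varepsilon(n)$.*

### 4.1. Estimating one direction

The next lemma adapts the duality argument of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) to $\Delta_\varepsilon$.

**Lemma 9.** *Let $\vartheta:\mathcal P\to\mathbb R$ be affine and $w,\delta>0$. Suppose $\vartheta(P)-\vartheta(Q)\le w$ whenever $\Delta_\varepsilon(P,Q)\le\delta$. Then there are $g:\mathbb S\to[-\varepsilon,\varepsilon]$ and $c\in\mathbb R$ such that, for all $P\in\mathcal P$,*
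$$Pg^2\le\delta,\qquad|\vartheta(P)-c-(w/\delta)Pg|\le w.$$

**Proof.** By (3), $\vartheta(P)-\vartheta(Q)\le w+(w/\delta)\Delta_\varepsilon(P,Q)$ for all $P,Q$. Thus $\sup_{P,Q}\min_{|g|\le\varepsilon}\Lambda\le w$, where
$$\Lambda=\vartheta(P)-\vartheta(Q)-\frac w\delta\Big((P-Q)g-\tfrac12(P+Q)g^2\Big).$$
This function is affine in $(P,Q)$. It is convex and weak-$*$ lower semicontinuous in $g$, which ranges over a weak-$*$ compact ball of $L_\infty(\nu)$. By the minimax theorem, one $g$ has $\Lambda\le w$ for all $P,Q$. Choose a version with $|g|\le\varepsilon$ everywhere.

Setting $P=Q$ gives $Pg^2\le\delta$. Dropping the quadratic term shows that $\vartheta(P)-(w/\delta)Pg$ varies by at most $w$ over $\mathcal P$. ∎

### 4.2. Choosing few directions

The modulus provides covers in parameter space, whereas Lemma 9 calls for covers of the set of directions. Duality of metric entropy converts one into the other. It holds up to logarithms for all norms (Milman, 2007, building on Artstein et al., 2004). We include a short proof of the form we need.

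**Lemma 10.** *Let $K,L\subset\mathbb R^d$ be symmetric convex bodies with $K\subset RL$, and let $\ell\ge\log_2(R\sqrt d)$ be a positive integer. If $M$ translates of $K^\circ$ cover $L^\circ$, then $M^{4\ell}$ translates of $(2\ell+1)L$ cover $K$.*

**Proof.** Write $L^\circ\subset F+K^\circ$ with $|F|\le M$. For a nonempty closed $A\subset K$, let $G\subset A$ consist of one maximizer of each $\phi\in F$. Given $\psi\in L^\circ$, choose $\phi\in F$ with $\psi-\phi\in K^\circ$. Then $h_A(\psi)\le h_A(\phi)+1\le h_G(\psi)+2$. By (2), applied to the norm of $L$,
$$A\subset\mathrm{conv}(G)+2L.$$

John's theorem gives an ellipsoid with $\mathcal E\subset L\subset\sqrt d\,\mathcal E$. Suppose $A\subset y+sL+r\mathcal E$. Write each $g\in G$ as $y+a_g+b_g$, with $a_g\in sL$ and $b_g\in r\mathcal E$. Then
$$A\subset y+(s+2)L+\mathrm{conv}\{b_g\}.$$
Every point of this convex hull is within $(r/2)\mathcal E$ of an average of four of the $b_g$. Indeed, the average of four independent draws with that mean has variance at most $r^2/4$ in the norm of $\mathcal E$ (Maurey's argument).

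So $A$ is a union of at most $M^4$ closed sets, each inside a translate of $(s+2)L+(r/2)\mathcal E$. Start from $K\subset R\sqrt d\,\mathcal E$ and repeat $\ell$ times. ∎

### 4.3. Proof of Theorem 8

Our scores are maxima of linear discrepancies, as in polyhedral estimation (Juditsky and Nemirovski, 2020). We choose their directions by chaining, which Błasiok et al. (2019) applied in a different way to private query release.

Put $\ell=\lceil\log_2(2T\sqrt d)\rceil\ge J+1$ and $\varepsilon_0=\varepsilon/\sqrt\ell$. Assume $\bar\omega_\varepsilon(n)<\infty$, and fix $\alpha>\sqrt\ell\,\bar\omega_\varepsilon(n)$. By Lemma 3 and (3), $\alpha>\bar\omega_{\varepsilon_0}(n)$.

For each level $k$, let $\Omega_k$ be the closure of $\Omega_{\Delta_{\varepsilon_0}}(k/n)$, with support function $h_k$. These are increasing symmetric convex bodies. The body $\Omega_k$ is covered by at most $e^k$ balls of radius $\alpha$, and $\Omega_k\subset k\Omega_1\subset2k\alpha\mathbb B$.

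**Directions.** Apply Lemma 10 with $K=\mathbb B^\circ$, $L=\alpha\Omega_k^\circ$ and $R=2T$. We obtain a set $F_k$ with $|F_k|\le e^{4\ell k}$ such that every $\psi\in\mathbb B^\circ$ has a $\psi_k\in F_k$ satisfying
$$h_k(\psi-\psi_k)\le3\ell\alpha.\tag{6}$$
For $k<T$, let $\Phi_k=(F_k\cup(F_{2k}-F_k))\setminus\{0\}$. Let $\Phi_T$ be a $\frac12$-net of the unit sphere of the norm $h_T$, of size at most $5^d$. In both cases $|\Phi_k|\le e^{13\ell k}$.

**Scores.** For $\phi\in\Phi_k$, apply Lemma 9 to $\phi\circ\theta$ with $\varepsilon_0$, $\delta=k/n$ and $w=h_k(\phi)$. Using the resulting $g$ and $c$, define
$$\hat\phi_k(\mathcal S)=c+\frac{h_k(\phi)}k\sum_{i=1}^ng(S_i).$$
With $b=40\sqrt\ell$, set
$$s_t(x;\mathcal S)=\max_{k\ge t}\max_{\phi\in\Phi_k}\frac{|\phi(x)-\hat\phi_k(\mathcal S)|}{b\,h_k(\phi)},\qquad\|z\|_t=\max_{k\ge t}\max_{\phi\in\Phi_k}\frac{|\phi(z)|}{b\,h_k(\phi)}.$$

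**Stability.** The sensitivity of $s_t$ is at most $2\varepsilon_0/(bt)=\varepsilon/(20\ell t)$. This gives (C₁).

**Accuracy.** Let $\theta^*=\theta(P)$ and $u\ge1$. If the term indexed by $(k,\phi)$ exceeds $u$ at $\theta^*$, then Lemma 9 gives
$$\Big|\sum_i(g(S_i)-Pg)\Big|>(ub-1)k\ge39u\sqrt\ell\,k.$$
The sum has variance at most $k$, and its terms are bounded by $2/\sqrt\ell$. Bernstein's inequality bounds the probability by
$$2\exp\Big(-\frac{39^2u^2\ell k^2}{2k+52uk}\Big)\le2e^{-28u\ell k}.$$
A union bound gives $\sum_{k\ge t}2e^{-15u\ell k}\le e^{-4ut}$, which is (C₃).

**Entropy.** The inequality in (C₂) is the triangle inequality. To cover $W_t$, let $z\in W_t$. The net property of $\Phi_T$ gives $|\phi(z)|\le6b\,h_T(\phi)$ for all $\phi$. In particular, $W_T\subset6b\,\Omega_T$.

For $t<T$ and $\psi\in\mathbb B^\circ$, write
$$\psi=\psi_t+\sum_{t\le k<T}(\psi_{2k}-\psi_k)+(\psi-\psi_T).$$
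By (6) and $h_k\le h_{2k}$, we have $h_k(\psi_{2k}-\psi_k)\le6\ell\alpha$. Evaluating each term at $z$ yields
$$\psi(z)\le3b\big(h_t(\psi)+3\ell\alpha\big)+18Jb\ell\alpha+18b\ell\alpha\le3b\,h_t(\psi)+27b\ell^2\alpha.$$
By (2), at every level
$$W_t\subset6b\,\Omega_t+27b\ell^2\alpha\,\mathbb B.$$
So (C₂) holds with $\rho=33b\ell^2\alpha$.

Theorem 6 now bounds the risk by $C\ell^{7/2}\alpha$. Taking $\alpha$ close to $\sqrt\ell\,\bar\omega_\varepsilon(n)$ finishes the proof. ∎

### 4.4. Matching rates for centered families

In a centered family, any difference between two distributions can be reproduced at the center after rescaling. Appendix A proves the resulting comparison.

**Lemma 11.** *If $\mathcal P$ is $\kappa$-centered, then $\bar\omega_\varepsilon(n)\le4\kappa\,\omega_\varepsilon(n)$.*

Together with Theorems 5 and 8, this gives our characterization.

**Corollary 12.** *For every $\kappa$-centered convex family, affine functional and norm, and all $n$ and $\varepsilon\le1$,*
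$$\frac1{300}\,\omega_\varepsilon(n)\le\mathfrak M_n(\varepsilon)\le C\kappa\log^4(2d)\,\omega_\varepsilon(n).$$

This also applies to function-valued targets, such as a density or its derivatives. Replacing $\theta$ by an affine functional that is uniformly within $\eta$ changes the risk and the modulus by $O(\eta)$. If polynomially many dimensions make $\eta$ negligible, the loss is $O(\kappa\log^4n)$.

## 5. Estimation without Privacy

Without privacy we can dispense with centering. This brings in shape constraints, moment constraints and arbitrary mixture models.

**Theorem 13.** *For every convex family, affine functional and norm,*
$$\frac1{100}\,\omega_{\rm KL}(n)\le\mathfrak M_n(\infty)\le C\log^4(2nd)\,\omega_{\rm KL}(n).$$

The proof is Bayesian. Below, $P$ is drawn from a finitely supported prior, and $\theta$ means $\theta(P)$. We first compare $\theta$ with its posterior mean through convex functions. The argument alternates the chain rule for information, as used by Yang and Barron (1999), with a compression step supplied by the modulus.

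**Lemma 14.** *Let $m\ge1$ be an integer and $\alpha>\omega_{\rm KL}(m)$. Then $\mathrm{diam}\,\theta(\mathcal P)\le4m\alpha$. Moreover, there are $N=O(m\log2md)$ and $\beta=O(\alpha\log2md)$ such that, for every finitely supported prior and every convex $f$ that is 1-Lipschitz in $\|\cdot\|$,*
$$\mathbb Ef(\theta)-\mathbb Ef\big(\mathbb E[\theta\mid S_{1:N}]\big)\le\beta.$$

**Proof.** Each $\Omega_{\rm KL}(1/m,P_0)$ is convex and covered by two balls of radius $\alpha$, so it has diameter at most $4\alpha$. Any two distributions have KL divergence at most $\log2$ from their midpoint, so (3) gives the diameter bound. It also gives
$$\|\theta(Q)-\theta(P_0)\|\le4\alpha\big(1+m\,\mathrm{KL}(Q\|P_0)\big)\qquad(Q,P_0\in\mathcal P).\tag{7}$$

Put $G_N=\mathbb Ef(\mathbb E[\theta\mid S_{1:N}])$, which is nondecreasing in $N$ by Jensen's inequality. We prove by induction on $j\ge0$ that, for every prior and every function $U$ of $P$,
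$$\mathbb Ef(\mathbb E[\theta\mid U])-G_{4mj}\le\alpha\Big(2j+8+2^{2-j}\big(mI(U;S_1)-1\big)\Big).\tag{8}$$
Let $P_u=\mathbb E[P\mid U=u]$ and $P_0=\mathbb EP$. Both lie in $\mathcal P$ by convexity. Also $\mathbb E[\theta\mid U]=\theta(P_U)$ and $I(U;S_1)=\mathbb E\,\mathrm{KL}(P_U\|P_0)$. Thus (7) gives the case $j=0$.

For $j\ge1$, set $k(u)=1+\lfloor m\,\mathrm{KL}(P_u\|P_0)\rfloor$. For each $k$, fix a cover of $\theta(P_0)+\Omega_{\rm KL}(k/m,P_0)$ by at most $e^k$ balls of radius $\alpha$. Let $V$ record $k(U)$ and a ball of that cover containing $\theta(P_U)$. Balls are convex, so
$$\|\mathbb E[\theta\mid U]-\mathbb E[\theta\mid V]\|\le2\alpha.$$
Assign weight $2^{-k}e^{-k}$ to each ball of the $k$th cover. The weights sum to at most one, so
$$H(V)\le2\,\mathbb Ek(U)\le2(1+mI(U;S_1)).$$
By the chain rule, some $t<4m$ satisfies
$$mI(V;S_{t+1}\mid S_{1:t})\le H(V)/4\le\tfrac12\big(1+mI(U;S_1)\big).$$

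Apply (8) at $j-1$ to $V$ and the posterior given $S_{1:t}$, and average over $S_{1:t}$. This gives
$$\mathbb Ef(\mathbb E[\theta\mid V,S_{1:t}])-G_{4mj}\le\alpha\Big(2j+6+2^{2-j}\big(mI(U;S_1)-1\big)\Big).$$
By Jensen's inequality, the first term is at least $\mathbb Ef(\mathbb E[\theta\mid V])\ge\mathbb Ef(\mathbb E[\theta\mid U])-2\alpha$. This proves (8).

Finally, cover $\theta(\mathcal P)$ by at most $(1+8m)^d$ balls of radius $\alpha$, and let $U$ name one containing $\theta$. Then $\|\theta-\mathbb E[\theta\mid U]\|\le2\alpha$ and $I(U;S_1)\le d\log(1+8m)$. Take $j=\lceil\log_2(md\log(1+8m))\rceil$, $N=4mj$ and $\beta=(2j+14)\alpha$. ∎

A general norm has no curvature, so a small gap in Jensen's inequality does not directly control the estimation error. We smooth the norm and remove the smoothing in stages.

**Proof of Theorem 13.** Only the upper bound remains, and we may assume $\omega_{\rm KL}(n)<\infty$. Fix $m,\alpha,N,\beta$ as in Lemma 14, and a finitely supported prior. By John's theorem, there is a Euclidean norm with $\|x\|\le|x|\le\sqrt d\|x\|$. Define the Moreau envelope
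$$f_\lambda(x)=\min_v\{\|x-v\|+\lambda|v|^2\},$$
with minimizer $v_\lambda(x)$. It is convex and 1-Lipschitz in $\|\cdot\|$, and
$$\|x\|-\frac1{4\lambda}\le f_\lambda(x)\le\lambda d\|x\|^2.\tag{9}$$
The vector $2\lambda v_\lambda(x')$ is a subgradient of $\|\cdot\|$ at $x'-v_\lambda(x')$. Expanding the square therefore gives
$$f_\lambda(x)\ge f_\lambda(x')+2\lambda\langle v_\lambda(x'),x-x'\rangle+\lambda|v_\lambda(x)-v_\lambda(x')|^2.\tag{10}$$

Let $y$ be an estimate based on the samples seen so far. Take $N$ more samples, and let $\bar\theta$ be the new posterior mean. Apply Lemma 14 to the old posterior and the function $f_\lambda(\cdot-y)$. In (10), take $x=\theta-y$ and $x'=\bar\theta-y$. The linear term has mean zero, so
$$\lambda\,\mathbb E|v_\lambda(\theta-y)-v_\lambda(\bar\theta-y)|^2\le\beta.$$
Set $y'=y+v_\lambda(\bar\theta-y)$. Substituting $v=v_\lambda(\theta-y)-v_\lambda(\bar\theta-y)$ in the definition of $f_{2\lambda}(\theta-y')$ yields
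$$\mathbb Ef_{2\lambda}(\theta-y')\le\mathbb Ef_\lambda(\theta-y)+2\beta.\tag{11}$$

Start with any $y\in\theta(\mathcal P)$ and $\lambda=1/(16dm^2\alpha)$, so that $f_\lambda(\theta-y)\le\alpha$ by (9). After $i=\lceil\log_2(16dm^2)\rceil$ applications of (11), we have $\lambda\ge1/\alpha$, and hence
$$\mathbb E\|\theta-y\|\le\tfrac54\alpha+2i\beta=O(\alpha\log^22md).$$
This uses $iN=O(m\log^22md)$ samples. The posterior mean has at most twice this risk and lies in $\theta(\mathcal P)$.

Estimators with values in the closure of $\theta(\mathcal P)$ form a convex, weak-$*$ compact set, on which each risk is convex and lower semicontinuous. The minimax theorem thus gives one estimator with risk $O(\alpha\log^22md)$ at every $P$.

Choose $m=\lfloor n/(C\log^22nd)\rfloor$, with $C$ large enough that $iN\le n$. If $m\ge1$, then $\omega_{\rm KL}(m)\le(n/m)\,\omega_{\rm KL}(n)$ by (3), and the theorem follows. If $m=0$, the diameter bound shows that a constant estimator has risk at most $4n\,\omega_{\rm KL}(n)=O(\log^2(2nd))\,\omega_{\rm KL}(n)$. ∎

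## Appendix A. Properties of $\Delta_\varepsilon$

For densities $p,q$, put $w=|p-q|/(p+q)$ and $\mu(p,q)=|p-q|\min(w,\varepsilon)$, with $0/0=0$. Maximizing pointwise in the definition of $\Delta_\varepsilon$ gives the integrand $(p+q)w^2/2$ if $w\le\varepsilon$, and $(p+q)(\varepsilon w-\varepsilon^2/2)$ otherwise. Hence
$$\tfrac12\int\mu(p,q)\le\Delta_\varepsilon(P,Q)\le\int\mu(p,q).\tag{12}$$

**Proof of Lemma 3.** With $a=|\log(p/q)|$, we have $w=\tanh(a/2)$. So $\min(w,\varepsilon)\le\min(a,\varepsilon)\le3\min(w,\varepsilon)$, and (12) gives the comparison with $D_\varepsilon$.

The bound $\Delta_\varepsilon\le2\varepsilon$ is immediate. Removing the constraint on $g$ gives
$$\Delta_\varepsilon\le\frac12\int\frac{(p-q)^2}{p+q}\le\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q).$$
For the last claim, replace $g$ by $(\varepsilon'/\varepsilon)g$ in the definition. ∎

**Proof of Lemma 4.** First let $g>0$ be a function on $\mathbb S$ with $\sup g\le e^\varepsilon\inf g$, normalized so that $Qg^2=1$. Then $u=g-1$ satisfies $|u|\le2\varepsilon$ and $Qu=-\frac12Qu^2$. Thus
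$$Pg=1+\int\big((p-q)u-\tfrac12qu^2\big).$$
The integrand is at most $2\varepsilon|p-q|$. If $p>3q$, then $w>1/2$, and this is at most $4w|p-q|$. If $p\le3q$, the integrand is at most $(p-q)^2/(2q)\le2w|p-q|$. In both cases it is at most $4\mu(p,q)$. By (12) and homogeneity,
$$Pg\le e^{8\Delta_\varepsilon(P,Q)}(Qg^2)^{1/2}.$$

Now take $g(\mathcal S)=\Pr[\mathcal A(\mathcal S)\in E]$. By privacy, it either vanishes identically or satisfies the ratio condition in each coordinate. Taking an $L_2(Q)$ norm in one coordinate preserves that condition in the others. Applying the inequality one coordinate at a time gives $P^ng\le e^{8n\Delta_\varepsilon(P,Q)}(Q^ng^2)^{1/2}$. Finally, $g^2\le g$. ∎

**Proof of Lemma 11.** Let $P_0$ be the center. Nonnegativity of $p_0+(p_0-p)/\kappa$ gives $p\le(1+\kappa)p_0$ for all $P\in\mathcal P$. Given $P,Q$ with $\Delta_\varepsilon(P,Q)\le\delta$, put
$$P'=P_0+\frac{P-Q}{1+\kappa}=\frac1{1+\kappa}P+\frac\kappa{1+\kappa}\Big(P_0+\frac{P_0-Q}\kappa\Big)\in\mathcal P.$$
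Then $|p'-p_0|\le|p-q|/2$, and
$$\frac{|p'-p_0|}{p'+p_0}\le\frac{|p-q|}{(1+\kappa)p_0}\le2w.$$
So $\mu(p',p_0)\le\mu(p,q)$, and $\Delta_\varepsilon(P',P_0)\le2\delta$ by (12). Since $\theta(P)-\theta(Q)=(1+\kappa)(\theta(P')-\theta(P_0))$, inclusion (3) gives
$$\Omega_{\Delta_\varepsilon}(\delta)\subset2(1+\kappa)\,\Omega_{\Delta_\varepsilon}(\delta,P_0).$$
Take entropy numbers and use $2(1+\kappa)\le4\kappa$. ∎
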